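# Near Convexity and Hausdorff Measure in Vector Optimization Problems

Claude

*Autonomous unpublished manuscript*

This paper determines when near convexlikeness is enough for the Lagrange multiplier rule under almost every choice of $m$ equality constraints. The constraints have the form $Lh(x)=b$, where $h:X\to\mathbb R^n$ and $L$ is an $m\times n$ matrix. The objective and the inequality constraints take values in real linear spaces ordered by cones with nonempty core, and a Suslin measurability condition is assumed. Suppose that $h(X)$ has positive $m$-dimensional Hausdorff measure. Then, for every $L$ outside a null set depending only on $h(X)$, the alternative theorem holds at all interior right-hand sides, and so does the linear operator rule under a Slater condition. If that measure is zero, $m<n$ and $h(X)$ affinely spans $\mathbb R^n$, then for almost every $L$ the rule fails for a problem with the same set $h(X)$ and a linear objective. The main tool is an endpoint projection theorem: if a compact set has positive $m$-dimensional measure, then almost every linear map into $\mathbb R^m$ sends the sum of 104 copies of it onto a set with interior points.

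*Keywords:* Vector optimization, weak efficiency, near convexity, partial subconvexlikeness, Hausdorff measure, projection theorems

*2020 Mathematics Subject Classification:* 90C26, 90C29, 28A78, 42B10

## 1. Introduction and Preliminaries

Multiplier rules rest on the separation of convex sets, and much work has gone into finding how little convexity they need. Fan [4] introduced convexlike mappings, whose values can be mixed with any weight. If mixing is required for only one weight $\lambda\in(0,1)$, the mapping is nearly convexlike. This notion and its variants were studied by Jeyakumar, Gwinner, Breckner, Illés, Frenk and Kassay [11, 13, 14, 15]. When all the ordering cones are solid, one weight is as good as all of them, because the cones absorb small errors. Equality constraints absorb no error, and the known theorems then add a hypothesis on the image set, such as the existence of an interior point.

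Adán and Novo [16] isolated this difficulty through partial subconvexlikeness, which allows an error in the objective and in the inequalities but none in the equalities. They proved an alternative theorem in real linear spaces under a conic version of this property. They also observed that a nearly convex set may generate a nonconvex cone, so that near convexlikeness does not imply their hypothesis. Their counterexample is countable. However, there are Borel nearly convex sets of every Hausdorff dimension, as one sees from the rational spans of the groups of Erdős and Volkmann [6]. It is thus natural to ask how large a nearly convex set must be for the missing implication, and the multiplier rule, to hold.

In this paper we answer that question for Suslin sets and almost every system of $m$ linear equations on them. The necessary and sufficient condition is that the $m$-dimensional Hausdorff measure $\mathcal H^m$ of the set be positive. The precise statements are Theorem 2.8 and Corollary 3.5. An exceptional set of systems cannot be avoided (Example 2.9).

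For sets of dimension greater than $m$, sufficiency follows from the projection theorems of Marstrand, Kaufman, Mattila and Falconer [5, 8, 10, 12] and the theorem of Steinhaus [1]. Edgar and Miller [17] used this combination for subrings of $\mathbb R$. The difficulty lies in the critical dimension, where the projection theorem is false. Indeed, by the Besicovitch–Federer theorem [12, Chapter 18], almost every $m$-dimensional projection of a purely $m$-unrectifiable compact set of finite $\mathcal H^m$ measure is null. We prove that a fixed number of Minkowski additions removes this obstruction in every dimension (Theorem 2.6 and Corollary 2.7). To our knowledge this result is new.

The same argument shows that, for noninteger $s$, a Suslin nearly convex set has positive $\mathcal H^s$ measure exactly when it has positive $s$-capacity. For such $s$, Guo, Lan and Xi [20] had proved that the measure of a Borel midpoint convex set is $0$ or $\infty$.

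The idea that convolution spreads a measure at every scale where the measure does not resemble a subspace comes from the inverse theorems of Hochman [18] and Shmerkin [19]. Those theorems lose a small power of the scale, which cannot be afforded in the critical dimension. We work instead with Hellinger integrals of a likelihood ratio, a device that goes back to Kakutani [2].

The second section contains the projection theorem and relates near convexity to partial subconvexlikeness. The third section gives the alternative theorem, the linear operator rule and their converses.

We use the following definitions.

1. A subset $E$ of a real linear space is *$\lambda$-convex* if $\lambda E+(1-\lambda)E\subset E$. It is *nearly convex* if this holds for some $\lambda\in(0,1)$.
2. The *core* $\operatorname{cor}(E)$ consists of the points $x$ such that, for each direction $v$, we have $x+tv\in E$ for all small $t\ge0$. We write $\operatorname{conv}(E)$ for the convex hull, $\operatorname{cone}(E)=\{tx:t\ge0,\ x\in E\}$, and $E^{(k)}=E+\dots+E$ with $k$ summands.
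3. Convex cones contain the origin. For such a cone $K$, the set of linear functionals that are nonnegative on $K$ is $K'$. One has $\operatorname{cor}(K)+K=\operatorname{cor}(K)$, and each nonzero member of $K'$ is positive on $\operatorname{cor}(K)$.
4. We put $e(t)=\exp(2\pi \mathrm it)$ and $\hat\mu(\xi)=\int e(\xi\cdot x)\,d\mu(x)$. Balls $B(x,r)$ are closed. For $0<s\le n$, an *$s$-measure* is a compactly supported Borel probability measure on $\mathbb R^n$ such that, for some $C_0$,
$$\mu(B(x,r))\le C_0r^s\qquad(x\in\mathbb R^n,\ r>0).\tag{1.1}$$
5. A set has *positive $s$-capacity* if one of its compact subsets carries a probability measure with finite energy $\iint|x-y|^{-s}d\mu(x)d\mu(y)$.

The following facts are known.

- Suslin (analytic) sets, which include the Borel sets, are measurable for every finite Borel measure. A Suslin set with positive $\mathcal H^s$ measure contains the support of an $s$-measure (Frostman's lemma; see [7, Section II] and [12, Chapter 8]).
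- For $0<s<n$, the energy is a constant multiple of $\int|\hat\mu(\xi)|^2|\xi|^{s-n}d\xi$. Sets of $\sigma$-finite $\mathcal H^s$ measure have zero $s$-capacity [12, Chapters 8 and 12].
- The sum of two compact subsets of $\mathbb R^m$ with positive Lebesgue measure has interior points (Steinhaus's theorem).
- A convex set with nonempty core can be separated from any point outside it by a nonzero linear functional [9].

## 2. Near convexity and partial subconvexity

Let $Y_1$ be a real linear space and let $K_1\ne Y_1$ be a convex cone in it with nonempty core. The first two notions below are those of [16] for the cone $K_1\times\{0\}$.

**Definition 2.1.** *Let $A\subset Y_1\times\mathbb R^n$ be nonempty, and put $A^+=A+\operatorname{cor}(K_1)\times\{0\}$.*

1. *$A$ is* partial subconvexlike (PSCL) *if $A^+$ is convex, and* nearly PSCL *if $A^+$ is nearly convex.*
2. *$A$ is* partial generalized subconvexlike (PGSCL) *if $\operatorname{cone}(A)+\operatorname{cor}(K_1)\times\{0\}$ is convex.*
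3. *$A$ is* admissible *if it is nearly PSCL and, for some $\theta\in\operatorname{cor}(K_1)$, the sections $P_k=\{z:(k\theta,z)\in A^+\}$, $k\in\mathbb N$, are Suslin sets. Its* base *is its projection $P$ on $\mathbb R^n$.*

The base equals $\bigcup_kP_k$, and it is Suslin and nearly convex. If $Y_1$ has finite dimension, every Suslin nearly PSCL set is admissible. Every PSCL set is PGSCL [16, Proposition 2.6].

We begin with algebraic versions of familiar properties of nearly convex sets (compare [3, 11]).

**Lemma 2.2.** *Let $E$ be a $\lambda$-convex subset of a real linear space.*

1. *If $x_0\in E$ and $k\ge1$, then $x_0+\lambda(1-\lambda)^{k-1}(E-x_0)^{(k)}\subset E$.*
2. *If the space has finite dimension, $E$ is dense in $\operatorname{conv}(E)$.*
3. *If $\operatorname{cor}(E)\ne\emptyset$, then $\operatorname{cor}(\operatorname{conv}(E))\subset E$.*

**Proof.** Place points of $E$ on the leaves of a binary tree of depth $k$, and give each leaf the corresponding product of $k$ factors $\lambda$ or $1-\lambda$ as its weight. The weighted sum belongs to $E$.

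1. Put arbitrary points of $E$ on the $k$ leaves with exactly one factor $\lambda$, and put $x_0$ on the others.
2. The weights tend uniformly to zero as $k\to\infty$, so they can be grouped to approximate any convex combination.
3. Let $x_0\in\operatorname{cor}(E)$ and $y\in\operatorname{cor}(\operatorname{conv}(E))$. For a large $p$ we have $y=\lambda^px_0+(1-\lambda^p)y'$, where $y'$ is a convex combination of some $x_1,\dots,x_q\in E$. Let $V$ be their linear span. Apply (1) to short segments through $x_0$ parallel to a basis of $V$. This gives $x_0+v\in E$ for all $v$ in a neighbourhood of $0$ in $V$.

   In a deep tree, the leaves whose first $p$ factors are $\lambda$ have total weight $\lambda^p$. Distribute $x_1,\dots,x_q$ over the other leaves so that they contribute $(1-\lambda^p)y'-\lambda^pv$, with $v$ in that neighbourhood. Putting $x_0+v$ on the first group of leaves gives $y\in E$. □

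The task is therefore to produce one core point, and this is done with Fourier analysis. Until the end of the proof of Proposition 2.5, $\mu$ is an $s$-measure supported in $B(0,1)$, and
$$d=n-\lceil s\rceil .$$
The letters $C,c$ denote positive constants that depend only on $n,s,C_0$ and may change from line to line. "Large $w$" means that $w$ exceeds such a constant.

**Definition 2.3.** *Let $w,J$ be positive integers and $R=2^J$. We say that $J$ is* $w$-resonant *if there is a Borel probability measure $\rho$ on $\mathbb R^n$ such that:*

*(R1) $\rho$ is concentrated on $\{\xi:|\xi|\le R,\ |\hat\mu(\xi)|\ge1/w\}$;*

*(R2) $\rho(B(\xi,1))\le2^wR^{s-n}$ for all $\xi$;*

*(R3) $\rho\{\xi:\operatorname{dist}(\xi,U)\le2^{-w}R\}\le w^{-3}$ for every linear subspace $U$ with $\dim U\le d$.*

We shall show that there are few resonant integers. Each of them forces $\mu*\mu$ to differ locally from the translates of $\mu$, and the next lemma bounds the total amount of such differences.

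Let $\mathbf x,\mathbf y,\omega$ be independent random vectors, the first two with law $\mu$ and the third uniform on $[0,1)^n$. Put $\mathbf z=\mathbf x+\mathbf y$, whose law is $\nu=\mu*\mu$. The cubes of generation $i\ge0$ are the sets $\omega+2^{-i}(k+[0,1)^n)$, $k\in\mathbb Z^n$, and $Q_i(x)$ is the one containing $x$. For each fixed $x$, with distance taken in the maximum norm,
$$\mathbb P\big(\operatorname{dist}_\infty(x,\partial Q_i(x))\le2^{-i-w}\big)\le2n\,2^{-w}.\tag{2.1}$$

Let $\mathcal F_i$ be the $\sigma$-algebra generated by $\omega$ and $Q_i(\mathbf z)$, and let $\mathcal F_i^+$ be generated by $\mathcal F_i$ and $\mathbf y$. Fix an integer $D\ge2$. Write $Q=Q_i(\mathbf z)$ and let $Q'$ range over its subcubes of generation $i+D$. The conditional laws of $Q_{i+D}(\mathbf z)$ given $\mathcal F_i^+$ and given $\mathcal F_i$ are, respectively,
$$p(Q')=\frac{\mu(Q'-\mathbf y)}{\mu(Q-\mathbf y)},\qquad q(Q')=\frac{\nu(Q')}{\nu(Q)}.$$
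The denominators are positive almost surely. Define
$$\Lambda_i=\frac{\nu(Q)}{\mu(Q-\mathbf y)},\qquad \delta_i=\sum_{Q'}|p(Q')-q(Q')|,\qquad \kappa_i=\mathbb E\big[\Lambda_i^{1/D}\delta_i^2\big].$$

**Lemma 2.4.** *We have $\sum_{i\ge0}\kappa_i\le4D^2$.*

**Proof.** The arithmetic-geometric mean inequality gives
$$p^{1-1/D}q^{1/D}\le(1-2/D)p+(2/D)\sqrt{pq}.$$
The Cauchy–Schwarz inequality gives $\delta_i^2\le4\sum(\sqrt p-\sqrt q)^2$. Therefore
$$\mathbb E\big[\Lambda_{i+D}^{1/D}\mid\mathcal F_i^+\big]=\Lambda_i^{1/D}\sum_{Q'}p^{1-1/D}q^{1/D}\le\Lambda_i^{1/D}\Big(1-\frac{\delta_i^2}{4D}\Big).$$
Hence $\kappa_i\le4D\,(\mathbb E\Lambda_i^{1/D}-\mathbb E\Lambda_{i+D}^{1/D})$. Conditioning on $\omega,\mathbf y$ shows that $\mathbb E\Lambda_i\le1$, and so $\mathbb E\Lambda_i^{1/D}\le1$. The sum telescopes in each residue class modulo $D$. □

**Proposition 2.5.** *For large $w$, at most $w^{50}$ integers are $w$-resonant.*

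**Proof.** Put
$$D=3w^{13},\qquad\tau=s+1-\lceil s\rceil>0,\qquad N=\lceil n+3/\tau\rceil\,w .$$
Let $J\ge2w^{13}$ be $w$-resonant, with measure $\rho$. We shall prove that
$$\kappa_i\ge cw^{-11}\quad\text{for some } i=J-2tw\text{ with } t\in\{0,\dots,w^{12}-1\}.\tag{2.2}$$
This is enough. By Lemma 2.4, at most $Cw^{37}$ indices $i$ satisfy the inequality in (2.2), and each serves at most $w^{12}$ values of $J$. The number of resonant integers is then at most $2w^{13}+Cw^{49}\le w^{50}$.

*Step 1. A small set associated with $\rho$.* Define
$$\psi(z)=\int\frac{\overline{\hat\nu(\xi)}}{|\hat\nu(\xi)|}\,e(\xi\cdot z)\,d\rho(\xi),\qquad S=\{z\in B(0,2):|\psi(z)|\ge w^{-2}/4\}.$$
The function $\psi$ is bounded by $1$ and is $2\pi R$-Lipschitz. Since $\hat\nu=\hat\mu^2$, (R1) gives
$$\mathbb E\,\psi(\mathbf z)=\int|\hat\nu|\,d\rho\ge w^{-2}.\tag{2.3}$$
By (R2),
$$\int|\psi(z)|^2e^{-\pi|z|^2}dz\le\iint e^{-\pi|\xi-\xi'|^2}d\rho(\xi)d\rho(\xi')\le C2^wR^{s-n}.$$
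Each point of $S$ is the centre of a ball of radius $cw^{-2}/R$ on which $|\psi|\ge w^{-2}/8$. Thus a $1/R$-separated subset of $S$ has at most $Cw^{2n+4}2^wR^s$ points. For large $w$, it follows that
$$S\text{ is covered by at most }4^wR^s\text{ balls of radius }1/R.\tag{2.4}$$

*Step 2. Choice of $i$.* For each $\zeta\in\mathbb R^n$, the variables $\gamma_i(\zeta)=\mathbb E[e(\zeta\cdot\mathbf z)\mid\mathcal F_i]$ form a martingale bounded by $1$. Its increments are orthogonal. Hence one of the $w^{12}$ indices $i$ listed in (2.2) satisfies
$$\int\sum_{k=0}^N\mathbb E\,|\gamma_i(2^k\xi)-\gamma_{i-2w}(2^k\xi)|^2\,d\rho(\xi)\le(N+1)w^{-12}.\tag{2.5}$$
Fix this $i$ and put $j=i-w$. Let $\mathcal G$ be generated by $\omega$, $Q_j(\mathbf x)$ and $Q_j(\mathbf y)$. Given $\mathcal G$, the vectors $\mathbf x,\mathbf y$ are independent, and their laws are the normalized restrictions of $\mu$ to these two cubes. Let $\alpha(\zeta)$ and $\beta(\zeta)$ be the Fourier transforms of these laws.

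Let $\mathbf z'$ be the sum of the centres of the two cubes, and put
$$G=\{\operatorname{dist}(\mathbf z',S)\le\sqrt n\,2^{-j}\},\qquad \Phi(\zeta)=|\alpha(\zeta)|^2\big(1-|\beta(\zeta)|^2\big)+|\beta(\zeta)|^2\big(1-|\alpha(\zeta)|^2\big).$$
The event $G$ belongs to $\mathcal G$, contains $\{\mathbf z\in S\}$ and is symmetric in $\mathbf x,\mathbf y$. We estimate $\mathbb E[1_G\Phi]$ from above and from below.

*Step 3. The upper bound.* We claim that, for $|\zeta|\le2^NR$,
$$\mathbb E[1_G\Phi(\zeta)]\le C\Big(2^{-w}+\kappa_i+\mathbb E|\gamma_i(\zeta)-\gamma_{i-2w}(\zeta)|^2\Big).\tag{2.6}$$
Omit $\zeta$ from the notation, and put
$$\varphi=e(\zeta\cdot\mathbf z),\qquad\gamma^+=\mathbb E[\varphi\mid\mathcal F_i^+],\qquad W=1_G\,\alpha\,\big(e(\zeta\cdot\mathbf y)-\beta\big).$$
Then $|W|\le2$ and $\mathbb E[W\mid\mathcal G]=0$. Moreover, $W$ is a function of $\omega$, $Q_j(\mathbf x)$ and $\mathbf y$, and the conditional expectation of $\varphi$ given these is $\alpha\,e(\zeta\cdot\mathbf y)$. Hence
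$$\Delta:=\mathbb E[\varphi\overline W]=\mathbb E|W|^2=\mathbb E\big[1_G|\alpha|^2(1-|\beta|^2)\big]=\tfrac12\mathbb E[1_G\Phi].$$
We split $\Delta$ into four terms:
$$\Delta=\mathbb E[(\varphi-\gamma^+)\overline W]+\mathbb E[(\gamma^+-\gamma_i)\overline W]+\mathbb E[(\gamma_i-\gamma_{i-2w})\overline W]+\mathbb E[\gamma_{i-2w}\overline W].$$

Give the value $0$ to averages over null cubes. In $W$, replace $Q_j(\mathbf x)$ by $Q_j(z_i-\mathbf y)$, where $z_i$ is the centre of $Q_i(\mathbf z)$. The new variable is $\mathcal F_i^+$-measurable and bounded by $2$. By (2.1), it equals $W$ outside an event of probability at most $C2^{-w}$. The first term therefore has modulus at most $C2^{-w}$.

Similarly, in $\gamma_{i-2w}$ replace $Q_{j-w}(\mathbf z)$ by $Q_{j-w}(\mathbf z')$. The new variable is $\mathcal G$-measurable, and so the fourth term has modulus at most $C2^{-w}$. Applying the Cauchy–Schwarz inequality to the other two terms, we obtain
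$$\Delta\le C\Big(2^{-w}+\mathbb E\big[1_G|\gamma^+-\gamma_i|^2\big]+\mathbb E|\gamma_i-\gamma_{i-2w}|^2\Big).$$

It remains to bound the middle term. Since $J-i\le2w^{13}$, the oscillation of $e(\zeta\cdot z)$ on a cube of generation $i+D$ is at most $C2^{N+J-i-D}\le2^{-w}$. Thus $|\gamma^+-\gamma_i|\le\delta_i+2^{1-w}$.

Fix $\omega$. By (2.4), on $G$ the cube $Q_i(\mathbf z)$ is one of at most $C2^{(n+2)w}R^s$ cubes. Those with $\nu(Q)<2^{-(n+3)w}R^{-s}$ have total probability at most $C2^{-w}$. For the others, (1.1) gives
$$\Lambda_i\ge c\,2^{-(n+3)w-s(J-i)},$$
and hence $\Lambda_i^{1/D}\ge c$. Therefore $\mathbb E[1_G\delta_i^2]\le C(2^{-w}+\kappa_i)$, which proves (2.6).

*Step 4. Rigid cubes.* Fix $\omega$. Let $Q$ be a cube of generation $j$ with $\mu(Q)>0$, and let $\mu_Q$ be the normalized restriction of $\mu$ to $Q$. Call $\xi$ *rigid for $Q$* if
$$|\widehat{\mu_Q}(2^k\xi)|^2\ge1-w^{-4}\qquad(k=0,\dots,N).$$
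Call $Q$ *rigid* if these frequencies have $\rho$-measure greater than $w^{-3}$. We claim that
$$\mathbb P\big(\mathbf z\in S\text{ and }Q_j(\mathbf x)\text{ is rigid}\big)\le Cw^{-3}.\tag{2.7}$$

Let $Q$ be rigid. By (R3) we can choose successively $\xi_0,\dots,\xi_d\in B(0,R)$, rigid for $Q$, each at distance greater than $2^{-w}R$ from the span of its predecessors. For independent $x,x'$ with law $\mu_Q$,
$$\mathbb E\big[1-\cos(2\pi\zeta\cdot(x-x'))\big]=1-|\widehat{\mu_Q}(\zeta)|^2.\tag{2.8}$$
Write $\|t\|$ for the distance from $t$ to $\mathbb Z$. By Markov's inequality, with probability at least $1-n(N+1)w^{-4}$ we have
$$\|2^k\xi_q\cdot(x-x')\|<1/4\qquad(0\le k\le N,\ 0\le q\le d).$$
Note that $\|2t\|=2\|t\|$ whenever $\|t\|<1/4$. So, for a suitable fixed $x'$, the set
$$E_Q=\{x\in Q:\|\xi_q\cdot(x-x')\|\le2^{-N}\text{ for }q=0,\dots,d\}$$
satisfies $\mu(Q\setminus E_Q)\le Cw^{-3}\mu(Q)$.

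The matrix with rows $\xi_q/R$ has norm at most $\sqrt n$, and the product of its singular values is at least $2^{-nw}$. Its least singular value is thus at least $c2^{-nw}$. On a ball $B$ of radius $1/R$, each function $\xi_q\cdot x$ varies by at most $2$. Consequently $E_Q\cap B$ lies within distance $\varepsilon/R$ of at most $C$ affine subspaces of dimension $n-d-1=\lceil s\rceil-1$, where $\varepsilon=C2^{nw-N}$. It is covered by $C\varepsilon^{1-\lceil s\rceil}$ balls of radius $\varepsilon/R$, and (1.1) gives
$$\mu(E_Q\cap B)\le C\varepsilon^\tau R^{-s}\le C2^{-3w}R^{-s}.$$

Now fix $\mathbf y$ as well. By (2.4), $S-\mathbf y$ is covered by $4^wR^s$ such balls, each meeting at most $C$ cubes of generation $j$. The part of $S-\mathbf y$ inside the sets $E_Q$ therefore has $\mu$-measure at most $C2^{-w}$. The sets $Q\setminus E_Q$ have total measure at most $Cw^{-3}$. Integrating over $\omega$ and $\mathbf y$ gives (2.7).

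*Step 5. The lower bound.* Let $G'\in\mathcal G$ be the part of $G$ on which $Q_j(\mathbf x)$ is not rigid. Outside $G'$, either $|\psi(\mathbf z)|<w^{-2}/4$ or the event in (2.7) occurs. So (2.3) gives $|\mathbb E[1_{G'}\psi(\mathbf z)]|\ge w^{-2}/2$ for large $w$. Conditioning on $\mathcal G$, we get
$$\mathbb E\Big[1_{G'}\int|\alpha(\xi)\beta(\xi)|\,d\rho(\xi)\Big]\ge w^{-2}/2.$$
Consider the set on which $G'$ occurs, $\xi$ is not rigid for $Q_j(\mathbf x)$, and $|\alpha(\xi)\beta(\xi)|\ge w^{-2}/8$. Its $\mathbb P\otimes\rho$-measure is at least
$$w^{-2}/2-w^{-3}-w^{-2}/8\ge w^{-2}/4.$$

On this set, let $k\le N$ be the first index for which one of the numbers $|\alpha(2^k\xi)|^2$, $|\beta(2^k\xi)|^2$ is less than $1-w^{-4}$. If $k=0$, both numbers are at least $w^{-4}/64$. If $k>0$, both are at least $1-4w^{-4}$, by (2.8) and the inequality $1-\cos2t\le4(1-\cos t)$. In either case $\Phi(2^k\xi)\ge w^{-8}/64$. Hence
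$$\int\sum_{k=0}^N\mathbb E[1_G\Phi(2^k\xi)]\,d\rho(\xi)\ge w^{-10}/256.$$
By (2.5) and (2.6), the left side is at most $C(N+1)(2^{-w}+\kappa_i+w^{-12})$. Since $N+1\le Cw$, we obtain (2.2). □

We identify linear maps from $\mathbb R^n$ to $\mathbb R^m$ with points of $\mathbb R^{mn}$. For $s\ge m$, every $\mathcal H^{mn+m-s}$-null set of matrices is Lebesgue null.

**Theorem 2.6 (Endpoint Projection Theorem).** *Let $\mu$ be an $s$-measure on $\mathbb R^n$.*

1. *If $m$ is an integer with $1\le m\le s$, then*
$$\int_{\mathbb R^m}|\hat\mu(L^{T}x)|^{104}\,dx<\infty$$
*for all $m\times n$ matrices $L$ outside a set $\mathcal N(\mu)$ with $\mathcal H^{mn+m-s}(\mathcal N(\mu))=0$.*
2. *If $s$ is not an integer, then $\int_{\mathbb R^n}|\hat\mu(\xi)|^{104}|\xi|^{s-n}d\xi<\infty$.*

**Proof.** After a dilation, $\mu$ is supported in $B(0,1)$. For any ball $B$ of radius $r\ge1$, a Gaussian majorant and (1.1) give
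$$\int_B|\hat\mu|^2\le Cr^n\iint e^{-\pi r^2|x-y|^2}d\mu(x)d\mu(y)\le Cr^{n-s}.$$
The derivatives of $\hat\mu$ of order at most $n$ satisfy the same bound, since they are transforms of measures dominated by $C\mu$. The Sobolev inequality on the unit lattice cubes $I$ now yields
$$\sum_{I\cap B\ne\emptyset}\ \sup_I|\hat\mu|^2\le Cr^{n-s}.\tag{2.9}$$
For positive integers $J,v$, with $R=2^J$, put
$$V_J=\{\xi:R/2\le|\xi|\le R\},\qquad V_J(v)=\{\xi\in V_J:|\hat\mu(\xi)|\ge1/v\}.$$

*Proof of (1).* Let $t=mn+m-s$, and let $\mathcal N(\mu)$ be the Borel set on which the integral is infinite. Suppose that $\mathcal H^t(\mathcal N(\mu))>0$. The matrices of rank less than $m$ form a set of dimension $mn+m-n-1<t$. So Frostman's lemma gives a $t$-measure $\sigma$ whose support lies in $\mathcal N(\mu)$ and consists of matrices of rank $m$. Constants may now depend on $\sigma$. On its support, $c|x|\le|L^Tx|\le C|x|$. Write $U_L=L^T(\mathbb R^m)$.

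For a subspace $U$ of dimension $u$ and $0<\delta\le1$, we have
$$\sigma\{L:\operatorname{dist}(\xi,U)\le\delta|\xi|\text{ for some }\xi\in U_L\setminus\{0\}\}\le C\delta^{\,n+1-u-s}.\tag{2.10}$$
To see this, take a $\delta$-net of the unit sphere of $\mathbb R^m$ with at most $C\delta^{1-m}$ points. Each matrix in question satisfies $\operatorname{dist}(L^Tx,U)\le C\delta$ for a point $x$ of the net. For fixed $x$, this places $L$ within $C\delta$ of a subspace of codimension $n-u$ in $\mathbb R^{mn}$. Altogether $C\delta^{1-m}\delta^{-(mn-n+u)}$ balls of radius $\delta$ cover these matrices, and each has measure at most $C\delta^t$.

Taking for $U$ a line through $\xi_0$, we get
$$\sigma\{L:U_L\cap V_J\cap B(\xi_0,\sqrt n)\ne\emptyset\}\le CR^{s-n}\qquad(\xi_0\in\mathbb R^n).\tag{2.11}$$
For $u\le d$, the right side of (2.10) is at most $C\delta$.

Put $p_J(v)=\sigma\{L:U_L\cap V_J(v)\ne\emptyset\}$. Suppose that $w\ge v$ is large and $p_J(v)\ge2^{-w/2}$. Condition $\sigma$ on this event, and let $\rho$ be the law of the lexicographically least point of the compact set $U_L\cap V_J(v)$. This point is a Borel function of $L$. Then (R1) holds. By (2.11), unit balls have $\rho$-measure at most $C2^{w/2}R^{s-n}$, which gives (R2). By (2.10), the sets in (R3) have $\rho$-measure at most $C2^{-w/2}\le w^{-3}$. So $J$ is $w$-resonant.

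By Proposition 2.5, there are at most $w^{50}$ such $J$. For large $v$ it follows that
$$\sum_Jp_J(v)^{1/2}\le v^{50}+\sum_{w>v}w^{50}2^{-(w-1)/4}\le Cv^{50}.\tag{2.12}$$
Since $p_J(v)$ is nondecreasing in $v$, the bound $Cv^{50}$ holds for every $v\ge1$.

Now define
$$u_J(L)=\max_{U_L\cap V_J}|\hat\mu|,\qquad a_J(L)=\int_{\{x:L^Tx\in V_J\}}|\hat\mu(L^Tx)|^2dx.$$
The set of $x$ for which $L^Tx$ lies in a given unit cube has measure at most $C$. Thus (2.9) and (2.11) give $\int a_J\,d\sigma\le C$, which is the usual estimate at one scale [8, 10]. Also,
$$\int u_J^{102}\,d\sigma\le\sum_{k\ge1}2^{-102(k-1)}p_J(2^k).$$
Using the subadditivity of the square root, the Cauchy–Schwarz inequality and (2.12), we obtain
$$\int\Big(\sum_Ju_J^{102}a_J\Big)^{1/2}d\sigma\le C\sum_J\Big(\int u_J^{102}d\sigma\Big)^{1/2}\le C\sum_{k\ge1}2^{-51k}\,2^{50k}<\infty.$$
The integral in (1) is at most $C+\sum_Ju_J^{102}a_J$. It is therefore finite $\sigma$-almost everywhere, which is a contradiction.

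*Proof of (2).* Let $\varepsilon=(\lceil s\rceil-s)/2>0$. This time let $p_J(v)$ be $R^{s-n}$ times the Lebesgue measure of $V_J(v)$. By (2.9), $p_J(v)\le Cv^2$.

Suppose that $w\ge v$ is large, $J\ge w$ and $p_J(v)\ge2^{-\varepsilon w}$. The normalized Lebesgue measure $\rho$ on $V_J(v)$ satisfies (R1) and (R2). Within $B(0,R)$, a set as in (R3) is covered by $C2^{dw}$ balls of radius $2^{-w}R\ge1$. By (2.9), its $\rho$-measure is at most
$$Cv^2\,2^{dw-(n-s)w+\varepsilon w}=Cv^22^{-\varepsilon w}\le w^{-3}.$$
So $J$ is $w$-resonant. Thus at most $w+w^{50}$ integers $J$ satisfy $p_J(v)\ge2^{-\varepsilon w}$. Summing as in (2.12) gives $\sum_Jp_J(v)\le Cv^{52}$. The integral in (2) is then at most
$$C+C\sum_{k\ge1}2^{-104k}\sum_Jp_J(2^k)<\infty.\qquad\square$$

**Remark.** We have not tried to optimize the exponent 104. For $s=m<n$, the Besicovitch–Federer theorem shows that it cannot be replaced by $2$ in (1).

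**Corollary 2.7.** *Let $1\le m\le n$.*

1. *Let $\mu$ be an $s$-measure with $s\ge m$, and let $L\notin\mathcal N(\mu)$. Then $L(F^{(104)})$ has interior points for every compact $F$ with $\mu(F)>0$. In particular, if $F$ is compact and $\mathcal H^m(F)>0$, then $L(F^{(104)})$ has interior points for almost every $L$.*
2. *For a Suslin nearly convex set $P\subset\mathbb R^n$, the following are equivalent:*

   *(a) $\mathcal H^m(P)>0$.*

   *(b) $L(P)$ has interior points for some $m\times n$ matrix $L$.*

   *(c) For almost every such $L$, the interior of $\operatorname{conv}(L(P))$ is nonempty and contained in $L(P)$.*
3. *For a Suslin nearly convex set $P\subset\mathbb R^n$ and a noninteger $s\in(0,n)$, we have $\mathcal H^s(P)>0$ if and only if $P$ has positive $s$-capacity.*

**Proof.**

1. The 52-fold convolution of the image of $\mu$ under $L$ has a square integrable Fourier transform, so it is absolutely continuous. It gives mass at least $\mu(F)^{52}$ to $L(F^{(52)})$. This set therefore has positive Lebesgue measure, and Steinhaus's theorem applies. The last assertion follows from Frostman's lemma.
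2. Clearly (c) implies (b). Also (b) implies (a), since $L$ is Lipschitz. Assume (a), and let $F\subset P$ be the support of an $m$-measure. By Lemma 2.2.1, $P$ contains a homothetic copy of $F^{(104)}$. So $L(P)$ has an interior point for almost every $L$, and Lemma 2.2.3 gives (c).
3. Let $F\subset P$ be the support of an $s$-measure. By Theorem 2.6.2, the 52-fold convolution of this measure has finite energy. It is carried by $F^{(52)}$, and $P$ contains a homothetic copy of that set. The converse was recalled in Section 1. □

By (1), a Suslin additive subgroup of $\mathbb R^n$ with positive $\mathcal H^m$ measure is mapped onto $\mathbb R^m$ by almost every $L$. If its measure is zero, no $L$ maps it onto $\mathbb R^m$.

We can now relate the notions of Definition 2.1. For an admissible set $A$ with base $P$ and an $m\times n$ matrix $L$, put
$$A_L=\{(y,Lz):(y,z)\in A\},\qquad O_L=\operatorname{int}\operatorname{conv}(L(P)),\qquad A_L^\circ=A_L\cap(Y_1\times O_L).$$

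**Theorem 2.8.** *Let $1\le m\le n$ and let $P\subset\mathbb R^n$ be a nonempty Suslin nearly convex set.*

1. *Suppose that $\mathcal H^s(P)>0$ for some $s\in[m,n]$. There is a set $\mathcal N$ of $m\times n$ matrices, depending only on $P$ and $s$, with $\mathcal H^{mn+m-s}(\mathcal N)=0$ and the following property. For every $L\notin\mathcal N$, every $Y_1,K_1$ and every admissible $A$ with base $P$, the sets $O_L$ and $\operatorname{cor}(A_L^+)$ are nonempty, and*
$$\operatorname{conv}(A_L^+)\cap(Y_1\times O_L)\subset A_L^+.\tag{2.13}$$
*In particular, $A_L^\circ$ is PSCL and all its translates are PGSCL.*
2. *Suppose that $\mathcal H^m(P)=0$. Let $A$ be admissible with base $P$, and let $L$ be any matrix with $O_L\ne\emptyset$. Then for almost every $b\in O_L$ there is $u\in Y_1$ such that $A_L^\circ-(u,b)$ is not PGSCL. In particular, $A_L^\circ$ is not PSCL.*

**Proof.**

1. Choose an $s$-measure $\mu$ supported in $P$, and put $\mathcal N=\mathcal N(\mu)$. Let $L\notin\mathcal N$ and let $A$ be given. Some section $P_k$ contains a compact set $F$ with $\mu(F)>0$. This section is nearly convex, so by Lemma 2.2.1 and Corollary 2.7.1 the set $L(P_k)$ has an interior point $z_0$.

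   The nearly convex set $A_L^+$ contains $(k\theta+K_1)\times L(P_k)$. Hence $((k+1)\theta,z_0)$ lies in its core. Put $E=\operatorname{conv}(A_L^+)$. By Lemma 2.2.3, it suffices to show that each $(y,z)\in E$ with $z\in O_L$ belongs to $\operatorname{cor}(E)$.

   Since $E=\operatorname{conv}(A_L)+\operatorname{cor}(K_1)\times\{0\}$, we have $(y-\varepsilon\theta,z)\in E$ for some $\varepsilon>0$. Let $(y',z')$ be any direction. As $z\in O_L$, there are $\delta>0$ and $y''$ with $(y'',z+\delta z')\in E$. For $0\le t\le1$,
$$\big((1-t)(y-\varepsilon\theta)+ty'',\ z+t\delta z'\big)\in E.$$
   Subtracting the first coordinate of this point from $y+t\delta y'$ leaves $\varepsilon\theta+t(\delta y'+y-\varepsilon\theta-y'')$, which belongs to $K_1$ for small $t$. Thus $(y,z)+t\delta(y',z')\in E$ for small $t$, and (2.13) follows. Finally, $(A_L^\circ)^+=E\cap(Y_1\times O_L)$ is convex.

2. The set $L(P)$ is Lebesgue null. Take any $b\in O_L\setminus L(P)$. By Lemma 2.2.2, $L(P)\cap O_L$ is dense in $O_L$, so its convex hull is $O_L$. Hence $(y,b)\in\operatorname{conv}(A_L^\circ)$ for some $y$. Put $u=y+\theta$. The set
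$$\operatorname{cone}\big(A_L^\circ-(u,b)\big)+\operatorname{cor}(K_1)\times\{0\}$$
   does not contain the origin, because $b\notin L(P)$ and $0\notin\operatorname{cor}(K_1)$. Its convex hull does contain the origin. □

The next example shows that the critical case is covered neither by the capacity form of the projection theorem nor by rectifiability. It also shows that the exceptional set can be residual.

**Example 2.9.** Let $F\subset[0,1]$ be a Cantor set of positive length. For $t\in\mathbb Q$ and $l\in\mathbb N$, consider the continuous functions $\phi$ on $F$ with the following property: for some $N\ge l$, the range of $\phi(x)-tx$ is covered by $N$ open intervals of length $\exp(-2^N)$. These functions form an open set in the uniform norm. The set is dense, because locally constant functions are dense. By Baire's theorem, some $\phi$ has the property for all $t,l$. Let $\Gamma$ be its graph, and put
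$$\Gamma_k=\tfrac1k\Gamma^{(k)},\qquad P=\bigcup_k\Gamma_k .$$
Then $P$ is $\sigma$-compact and midpoint convex, and $\mathcal H^1(P)>0$.

Let $L_t(x,y)=y-tx$. For rational $t$ and arbitrarily large $N$, the set $L_t(\Gamma_k)$ is covered by $N^k$ intervals of length $\exp(-2^N)$. So $L_t(P)$ is null. Having two null projections, $P$ is purely unrectifiable. The length of $L_t(\Gamma_k)$ is upper semicontinuous in $t$, and hence $L_t(P)$ is null for a residual set of real $t$.

Taking $t=0$, we see that $\Gamma_k$ is covered by $CN^k/r$ sets of diameter at most $r$ whenever $\exp(-2^N)\le r\le1$. Every probability measure $\mu$ on $\Gamma_k$ therefore has $1$-energy
$$\int_0^\infty(\mu\times\mu)\{|x-y|\le r\}\,\frac{dr}{r^2}\ \ge\ c\,\frac{2^N}{N^k}$$
for arbitrarily large $N$. So $P$ has zero $1$-capacity. Nevertheless, by Corollary 2.7, $L_t(P)$ is a nondegenerate interval for almost every $t$.

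## 3. Necessary conditions of weak efficiency

In this section we derive an alternative theorem and a linear operator rule, and we show that the condition on the Hausdorff measure is necessary for both. When $\mathcal H^m(P)>0$, we write $\mathcal N$ for the Lebesgue null set given by Theorem 2.8.1, with $s=m$ or with any larger $s$ such that $\mathcal H^s(P)>0$.

Let $X$ be a nonempty set. Let $Y,Z$ be real linear spaces with convex cones $K\ne Y$ and $M$, both with nonempty core. Given $f:X\to Y$, $g:X\to Z$, $h:X\to\mathbb R^n$, an $m\times n$ matrix $L$ and $b\in\mathbb R^m$, we consider the problem
$$K-\mathrm{Min}\{f(x):x\in X,\ g(x)\in-M,\ Lh(x)=b\}.\tag{3.1}$$

**Definition 3.1.**

1. *A feasible point $x_0$ is* weakly efficient *if no feasible $x$ satisfies $f(x)\in f(x_0)-\operatorname{cor}(K)$.*
2. *The problem is* admissible with base $P$ *if $(f,g,h)(X)$ is admissible for the cone $K_1=K\times M$, and $h(X)=P$.*
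3. *The problem is* regular *if $b\in\operatorname{int}\operatorname{conv}(Lh(X))$ and some feasible $x$ satisfies $g(x)\in-\operatorname{cor}(M)$.*

**Theorem 3.2 (Alternative Theorem).** *Let $A\subset Y_1\times\mathbb R^n$ be admissible with base $P$, and let $1\le m\le n$. For an $m\times n$ matrix $L$, $u\in Y_1$ and $b\in O_L$, consider the statements:*

*(i) There is $(y,z)\in A$ with $y\in u-\operatorname{cor}(K_1)$ and $Lz=b$.*

*(ii) There are $l_1\in K_1'\setminus\{0\}$ and $l_2\in\mathbb R^m$ such that $l_1(y-u)+l_2\cdot(Lz-b)\ge0$ for all $(y,z)\in A$.*

*If $\mathcal H^m(P)>0$ and $L\notin\mathcal N$, exactly one of them holds for each $u\in Y_1$ and $b\in O_L$. If $\mathcal H^m(P)=0$, then for every $L$ and almost every $b\in O_L$ there is $u$ for which neither holds.*

**Proof.** The two statements exclude each other, since $l_1$ is positive on $\operatorname{cor}(K_1)$.

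Let $\mathcal H^m(P)>0$ and $L\notin\mathcal N$, and suppose that (i) fails. Then $(u,b)\notin A_L^+$. By (2.13), this point also lies outside $\operatorname{conv}(A_L^+)$, which has nonempty core. Separation gives $(l_1,l_2)\ne0$ such that
$$l_1(y+\varepsilon\theta+k-u)+l_2\cdot(Lz-b)\ge0\qquad\big((y,z)\in A,\ \varepsilon>0,\ k\in K_1\big).$$
Scaling $k$ shows that $l_1\in K_1'$. Taking $k=0$ and $\varepsilon\to0$ gives the inequality in (ii). If $l_1=0$, then $b\in O_L$ forces $l_2=0$, which is impossible.

If $\mathcal H^m(P)=0$, take $b$ and $u$ as in the proof of Theorem 2.8.2. Statement (i) fails because $b\notin L(P)$. Statement (ii) fails because $(u-\theta,b)\in\operatorname{conv}(A_L)$. □

**Theorem 3.3.** *Let $1\le m\le n$, let $P\subset\mathbb R^n$ be a Suslin nearly convex set with $\mathcal H^m(P)>0$, and let $L\notin\mathcal N$. Suppose that (3.1) is regular and admissible with base $P$, and let $x_0$ be a weakly efficient solution. Then there is a linear operator $T_0:Z\times\m\mathbb R^m\to Y$ with $T_0(M\times\{0\})\subset K$ and $T_0(g(x_0),0)=0$, such that $x_0$ is weakly efficient for*
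$$K-\mathrm{Min}\{f(x)+T_0(g(x),Lh(x)-b):x\in X\}.\tag{3.2}$$

**Proof.** Apply Theorem 3.2 to $A=(f,g,h)(X)$ and $u=(f(x_0),0)$. Weak efficiency excludes (i). So there are $l_K\in K'$ and $l_M\in M'$, not both zero, and $l_2\in\mathbb R^m$, such that
$$l_K(f(x)-f(x_0))+l_M(g(x))+l_2\cdot(Lh(x)-b)\ge0\qquad(x\in X).\tag{3.3}$$
If $l_K=0$, then $l_M\ne0$, and a feasible point with $g(x)\in-\operatorname{cor}(M)$ violates (3.3). Hence $l_K\ne0$. Putting $x=x_0$ and using $g(x_0)\in-M$ gives $l_M(g(x_0))=0$.

We now use the usual rank one construction, as in [16]. Choose $k_0\in K$ with $l_K(k_0)=1$, and define
$$T_0(z,v)=\big(l_M(z)+l_2\cdot v\big)k_0 .$$
This operator has the two stated properties. By (3.3), $x_0$ minimizes the composition of $l_K$ with the objective of (3.2). Since $l_K$ is positive on $\operatorname{cor}(K)$, the point $x_0$ is weakly efficient for (3.2). □

**Theorem 3.4.** *Let $1\le m<n$, and let $P$ be a Suslin nearly convex set that affinely spans $\mathbb R^n$, with $\mathcal H^m(P)=0$. For almost every $L$ there is a regular admissible problem (3.1) with base $P$ and a real linear objective, having a solution at which the conclusion of Theorem 3.3 fails.*

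**Proof.** By Lemma 2.2.2 we can fix $x_0\in P\cap\operatorname{int}\operatorname{conv}(P)$. We first show that, for almost every $L$,
$$P\cap(x_0+\ker L)=\{x_0\}.\tag{3.4}$$
Fix $k\in\mathbb N$. Cover $\{x\in P:|x-x_0|\ge1/k\}$ by balls $B(x_i,r_i)$ centred in this set, with $\sum r_i^m$ arbitrarily small. If $\|L\|\le k$ and $x_0+\ker L$ meets $B(x_i,r_i)$, then $|L(x_i-x_0)|\le kr_i$. The matrices satisfying both inequalities have Lebesgue measure at most $C_kr_i^m$. Summing over $i$, and then taking the union over $k$, proves (3.4).

Let $L$ have rank $m$ and satisfy (3.4). Take $X=P$, $h(x)=x$, $Y=Z=\mathbb R$, $K=M=\mathbb R_+$, $g=-1$ and $b=Lx_0$. Let $f$ be a linear functional that does not vanish on $\ker L$. The problem is admissible and regular, and $x_0$ is its only feasible point.

If $T_0$ existed, the affine function $f(x)+T_0(-1,Lx-b)$ would attain its minimum over $\operatorname{conv}(P)$ at the interior point $x_0$. It would then be constant, contrary to the choice of $f$. □

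The last two theorems give the announced criterion.

**Corollary 3.5.** *Let $1\le m<n$, and let $P$ be a Suslin nearly convex set that affinely spans $\mathbb R^n$. Consider the matrices $L$ for which the operator rule of Theorem 3.3 holds at every weakly efficient solution of every regular admissible problem (3.1) with base $P$. These matrices form a set of full Lebesgue measure if $\mathcal H^m(P)>0$, and a null set if $\mathcal H^m(P)=0$.*

**Remark.** The measurability of the sections cannot be dropped from Theorem 3.3. Take $m=n=1$, $X=\mathbb R$, $h(x)=x$, $g=-1$, and let $f$ be a discontinuous additive function. The image set is midpoint convex, and for each $L\ne0$ the problem has a unique feasible point. Yet every Lagrangian is unbounded below.

Nor can the interiority of $b$ be dropped, even for convex data. Take $X=[0,1]$, $f(x)=-\sqrt x$, $g=-1$ and the constraint $x=0$. There is no multiplier at $x_0=0$. The same example shows that a condition on the equality constraints must be added to the Slater condition of [16, Theorem 3.8], which concerns only the inequalities.
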